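# Competing risks regression for clustered survival data with nearly as many covariates as clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Esserman and Li proved asymptotic normality of a weighted least squares estimator in the marginal additive subdistribution hazards model, with $n$ clusters and a fixed number $p$ of covariates. We determine how fast $p$ may grow when no sparsity is assumed. Their estimator can lose root-$n$ consistency once $p/\sqrt n\to\infty$. A cross-fitted estimator is constructed that has the same influence function whenever $p\le cn/\log n$. Its remainder is of order $\sqrt p/n$, for every linear contrast and uniformly for the baseline function, under arbitrary dependence within clusters. The order $n/\log n$ is sharp: beyond it, a contrast cannot be estimated at any polynomial rate. Under a fourth-moment and a nondegeneracy condition on the covariates, asymptotic normality extends to all $p=o(n)$. A Berry–Esseen bound and a consistent variance estimator are also given.

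## 1 Introduction

Studies that follow patients within practices, hospitals or families often concern a failure that another event can pre-empt. The subdistribution hazard of Fine and Gray (1999) links covariates to the cumulative incidence of that failure. Zhou et al. (2012) gave a marginal version that leaves the dependence within clusters unspecified. Chen, Esserman and Li (2021), hereafter CEL, replaced the proportional structure by the additive structure of Lin and Ying (1994). Their Theorem 1 gives root-$n$ Gaussian limits for the regression coefficients and the baseline function. The number $p$ of covariates is fixed there, as it is in related work on censoring weights and efficiency (He et al., 2016; Scheike et al., 2023, 2026). In practice, a few factors with many levels can make $p$ a sizeable fraction of the number of clusters.

Existing theory for growing $p$ does not cover this situation. For clustered data, Cai et al. (2005) treat the marginal Cox model with $p^5/n\to0$, and Wang (2011) treats generalized estimating equations with $p^3/n\to0$. Lin and Lv (2013) and Hou et al. (2019) allow $p>n$ in hazard regression, but require sparse coefficients and independent subjects. Outside survival analysis, bias correction reaches roughly $p=o(n^{2/3})$ for projection parameters and smooth Z-estimators (Chang et al., 2023; Lin et al., 2024). Higher-order corrections (Liu et al., 2017; Koltchinskii, 2022) and online least squares (Agrawalla et al., 2023) bring $p$ closer to $n$ in other models. We know of no sharp dimension threshold for additive hazards regression, even without clustering or competing risks.

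In this article, we extend the conclusion of CEL's theorem from fixed $p$ to $p\le cn/\log n$, with the same asymptotic variance, and prove that this order cannot be improved. For covariates with bounded directional fourth moments we reach $p=o(n)$. A new estimator is needed, because the original one can have a bias of order $p/n$.

Several ingredients are borrowed. Estimating different nuisance quantities on different folds follows Newey and Robins (2018). One pilot estimator uses averaged stochastic approximation (Polyak and Juditsky, 1992), with a covariance recursion as in Jain et al. (2018). The other combines Aalen's (1989) estimator with the imputed censoring times of Ruan and Gray (2008). The lower bound uses moment matching (Jiao et al., 2015; Wu and Yang, 2016), which Zeng et al. (2024) applied to treatment effects with discrete covariates.

Section 2 states the model. Section 3 gives the estimator and the main theorem, Section 4 the lower bound, and Section 5 a discussion. Proofs are in the Appendix.

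## 2 Marginal additive subdistribution hazards model

We observe $n$ independent clusters with a common law $P$, which may change with $n$. Time is scaled so that follow-up ends at 1. Member $j$ of a cluster of size $m$ has failure time $T_j$, cause $\epsilon_j$, censoring time $C_j\le1$, and a measurable external covariate path $X_j(t)\in\mathbb R^p$. We observe $X_j$, $Z_j=T_j\wedge C_j$ and $\zeta_j=\epsilon_j1(T_j\le C_j)$. The model for cause 1 is

$$
P(T_j\le t,\epsilon_j=1\mid X_j,m)=1-e^{-\Lambda_j(t)},\qquad \Lambda_j(t)=\Lambda_0(t)+\int_0^tX_j(u)^\top\beta\,du. \tag{1}
$$

Given $m$, each $C_j$ is independent of $(T_j,\epsilon_j,X_j)$, with a common survival function $G(t)=P(C_j\ge t)$ that is continuous on $[0,1]$. Nothing is assumed about the dependence between members.

Integrals without limits run over $[0,1]$. Define

$$
N_j(t)=1(Z_j\le t,\zeta_j=1),\qquad R_j(t)=1(Z_j\ge t)+1(Z_j<t,\zeta_j>1)\frac{G(t)}{G(Z_j)},
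$$

and $dM_j=dN_j-R_j\,d\Lambda_j$. Since $E\{R_j(t)\mid X_j,m\}=G(t)e^{-\Lambda_j(t)}$, we have

$$
E\{M_j(t)\mid X_j,m\}=0. \tag{2}
$$

With $x^{\otimes0}=1$, $x^{\otimes1}=x$ and $x^{\otimes2}=xx^\top$, put

$$
s^{(r)}=E\sum_jR_jX_j^{\otimes r},\quad w=1/s^{(0)},\quad \bar x=ws^{(1)},\quad A=\int E\sum_jR_j(X_j-\bar x)^{\otimes2}dt,
$$

and $y(t)=E\sum_j1(Z_j\ge t)$. Fix $K\ge60$. Let $\mathcal P(p,K)$ be the set of laws as above that satisfy the following for all $j$ and $t$.

- **(R1)** $1\le m\le K$; $\Lambda_0$ is continuous with total variation at most $K$; and $|X_j(t)^\top\beta|\le K$.
- **(R2)** $\|X_j(t)\|^2\le Kp$ and $E\sum_jX_j(t)^{\otimes2}\preceq KI$.
- **(R3)** $y(1)\ge1/K$.
- **(R4)** $A\succeq I/K$.

For fixed $p$ and bounded cluster sizes, CEL's conditions imply these for some $K$. Their bounded variation condition on the covariate paths is not needed. One part of our theorem uses a further condition, in which $\tilde X=(1,X_1^\top)^\top$ refers to the first member of a cluster.

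- **(R5)** For all $t$ and $v$, $E\sum_j\{v^\top X_j(t)\}^4\le K\|v\|^4$ and $E\{1(Z_1=1)\tilde X(t)^{\otimes2}\}\succeq I/K$.

Below, $c$ and $C$ denote positive constants depending only on $K$, and $\mathbb P_n$ is the average over clusters.

## 3 Estimation and inference for model parameters

### 3.1 The weighted least squares estimator

CEL replace $G$ in $R_j$ by its Kaplan–Meier estimate and solve

$$
\mathbb P_n\sum_j\int X_j\,dM_j=0,\qquad \mathbb P_n\sum_jdM_j(t)=0\quad(0\le t\le1)
$$

for $(\beta,\Lambda_0)$. Call the solution $(\hat\beta_{\rm LS},\hat\Lambda_{\rm LS})$.

To describe its influence function, let $\Lambda^c=-\log G$, $N_j^c(t)=1(Z_j\le t,Z_j<1,\zeta_j=0)$ and $dM_j^c(t)=dN_j^c(t)-1(Z_j\ge t)\,d\Lambda^c(t)$. For a function $f_j(t)$ of time and $X_j$, define

$$
\eta[f]=\sum_j\int f_j\,dM_j,\qquad \psi[f]=\sum_j\int\frac{q_f}{y}\,dM_j^c,
$$

where $q_f(u)=E\sum_j\int f_j(t)1(Z_j\le u<t)R_j(t)\,d\Lambda_j(t)$. Put

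$$
\varphi=A^{-1}(\eta+\psi)[X-\bar x],\qquad \chi(t)=(\eta+\psi)[w1_{[0,t]}]-\int_0^t\bar x(u)^\top\varphi\,du .
$$

The matrix $E\varphi^{\otimes2}$ is the sandwich covariance of CEL, and $\chi$ is the corresponding influence function for the baseline.

The estimator already fails in a *one-way layout*. Take $m=1$, $C_1=1$, no competing events and $\Lambda_0(t)=t$. Let $X$ take the values $0,\sqrt p\,e_1,\dots,\sqrt p\,e_p$ with probabilities proportional to $2,\pi_1/p,\dots,\pi_p/p$, where $e_k$ are the coordinate vectors and $\pi_k\in[1,2]$. Let $\beta_k=\theta_k/\sqrt p$ with $\theta_k\in\{0,1\}$. These laws belong to $\mathcal P(p,K)$ (Appendix A6). For the unit vector $a_*=p^{-1/2}(1,\dots,1)^\top$, the contrast $a_*^\top\beta$ is the average hazard difference from the reference group.

**Proposition 1.** *In the one-way layout with all $\pi_k=1$ and $\theta_k=0$, suppose that $p/\sqrt n\to\infty$ and $p\log n/n\to0$. Then $a_*^\top(\hat\beta_{\rm LS}-\beta)=\{c_*+o_P(1)\}p/n$ for a constant $c_*>0$. In particular, this contrast is not estimated at the root-$n$ rate.*

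### 3.2 A cross-fitted estimator

We take $n$ to be a multiple of 32; otherwise discard at most 31 clusters. Split the clusters into four folds $I_1,\dots,I_4$ of size $4N$, where $N=n/16$. Write $\mathbb P_k$ for the average over $I_k$, and set $\kappa=1/(2K)$.

**Step 1: weights.** With $\hat y(t)=\mathbb P_1\sum_j1(Z_j\ge t)$, let

$$
\hat\Lambda^c(t)=\int_{[0,t)}\frac{\mathbb P_1\sum_jdN_j^c}{\hat y\vee\kappa}.
$$

Let $\hat R_j$ be $R_j$ with $G$ replaced by $e^{-\hat\Lambda^c}$, and let $\hat w=1/(\kappa\vee\mathbb P_1\sum_j\hat R_j)$. For two clusters, the second marked by a star, define the symmetric kernels

$$
\hat H=\frac12\sum_{j,l}\int\hat w\,\hat R_j\hat R_l^*(X_j-X_l^*)^{\otimes2}dt,\qquad
\hat h=\frac12\sum_{j,l}\int\hat w\,(X_j-X_l^*)(\hat R_l^*\,dN_j-\hat R_j\,dN_l^*).
$$

The baseline hazard cancels from these pairwise differences.

**Step 2: design matrix.** Let $\hat A$ be the average of $\hat H$ over $2N$ disjoint pairs in $I_2$. Set $\hat B=\hat A^{-1}$ if $\hat A\succeq\kappa I/2$, and $\hat B=0$ otherwise. Also set $\hat S^{(r)}=\mathbb P_2\sum_j\hat R_jX_j^{\otimes r}$.

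**Step 3: pilot.** Compute $\check\beta$ from $I_3$ in one of two ways.

(a) Let $(\hat H_k,\hat h_k)$, $k\le2N$, be the kernels of disjoint pairs. With $\gamma=1/(4K^4p)$ and $b_0=0$, put

$$
b_k=b_{k-1}+\gamma(\hat h_k-\hat H_kb_{k-1}),\qquad \check\beta=N^{-1}\sum_{k=N+1}^{2N}b_k .
$$

(b) For each cluster draw an independent uniform variable $V$ on $(0,1)$, and put $Y^\circ(t)=1\{V\le\hat R_1(t)\}$. Let $\hat\Sigma(t)=\mathbb P_3Y^\circ(t)\tilde X(t)^{\otimes2}$ and $J(t)=1\{\hat\Sigma(t)\succeq\kappa I\}$. Let $\check\beta$ consist of the last $p$ coordinates of $\int J\hat\Sigma^{-1}\mathbb P_3(\tilde X\,dN_1)$, the integrand being zero where $J=0$.

**Step 4: update.** With $\mathbb U$ denoting the average over all pairs of distinct clusters in $I_4$, put

$$
\hat\beta=\check\beta+\hat B\,\mathbb U(\hat h-\hat H\check\beta),\qquad
\hat\Lambda(t)=\int_0^t\frac{\mathbb P_4\sum_jdN_j-\hat S^{(1)\top}\hat\beta\,du}{\hat S^{(0)}\vee\kappa}.
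$$

The final estimator $(\tilde\beta,\tilde\Lambda)$ averages $(\hat\beta,\hat\Lambda)$ over the four cyclic rotations of the folds.

The main second-order error of $a^\top\hat\beta$ is the inner product of $\check\beta-\beta$ with a vector of length about $\sqrt{p/n}$ computed from other folds. Both pilots have error of order $n^{-1/2}$ in every fixed direction. The inner product is therefore of order $\sqrt p/n$, rather than $p/n$.

**Theorem 1.** *There are constants $c_0,C>0$, depending only on $K$, with the following property. Let $P\in\mathcal P(p,K)$, and suppose that either*

*(a) $p\log n\le c_0n$ and pilot (a) is used, or*

*(b) (R5) holds, $p\le c_0n$ and pilot (b) is used.*

*Then*

$$
\sup_{\|a\|\le1}E\{a^\top(\tilde\beta-\beta-\mathbb P_n\varphi)\}^2+E\sup_{t\le1}\{\tilde\Lambda(t)-\Lambda_0(t)-\mathbb P_n\chi(t)\}^2\le\frac{Cp}{n^2}.
$$

For inference on $a^\top\beta$, let $\sigma_a^2=E(a^\top\varphi)^2$. Draw $Q$ independent random splits of the clusters into equal halves $S_q$ and $S_q^c$. Compute the estimator on each half, and set

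$$
\hat\sigma_a^2=\frac n{4Q}\sum_{q=1}^Q\{a^\top(\tilde\beta_{S_q}-\tilde\beta_{S_q^c})\}^2 .
$$

**Corollary 1.** *Under the conditions of Theorem 1, with $c_0$ reduced if necessary, the following hold for every unit vector $a$.*

*(i) If $\sigma_a\ge\sigma_0>0$, then for a constant $C'$ depending only on $K$ and $\sigma_0$,*

$$
\sup_x\left|P\{\sqrt n\,a^\top(\tilde\beta-\beta)\le\sigma_ax\}-\Phi(x)\right|\le C'(p/n)^{1/3}.
$$

*(ii) $E|\hat\sigma_a^2-\sigma_a^2|\le C(\sqrt{p/n}+Q^{-1/2})$.*

*(iii) Suppose that $p/n\to0$, that $\Lambda_0$ does not depend on $n$, and that the covariance function of $(a^\top\varphi,\chi(\cdot))$ converges pointwise. Then $\sqrt n\,(a^\top(\tilde\beta-\beta),\tilde\Lambda-\Lambda_0)$ converges weakly in $\mathbb R\times\ell^\infty[0,1]$ to the centered Gaussian process with the limiting covariance.*

The condition $p/n\to0$ is automatic in case (a). For a fixed law, (iii) is the conclusion of CEL's Theorem 1. By (i) and (ii), Wald intervals have asymptotically correct coverage, uniformly over laws and contrasts with $\sigma_a\ge\sigma_0$, when $p/n\to0$ and $Q\to\infty$.

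## 4 The limit on the number of covariates

The logarithm in Theorem 1(a) cannot be removed by any method.

**Theorem 2.** *For every $\varepsilon\in(0,1/2)$ there is a constant $K_\varepsilon$ such that, if $p\ge K_\varepsilon n/\log n$, then*

$$
\liminf_{n\to\infty}\ \inf_{\hat\vartheta}\ \sup_{P\in\mathcal P(p,K)}P\left(|\hat\vartheta-a_*^\top\beta|\ge n^{-\varepsilon}/32\right)\ge\frac12 ,
$$

*where the infimum is over all estimators based on $n$ clusters.*

Thus the minimax error for contrasts changes abruptly at $p\asymp n/\log n$. It is $O(n^{-1/2})$ when $p\log n/n\le c_0$, and it decays more slowly than every power of $n$ when $p\log n/n\to\infty$. The proof uses only the one-way layout. The obstruction therefore comes from rare covariate patterns, which (R5) excludes.

## 5 Discussion

The Gaussian limits of CEL remain attainable without sparsity for $p$ up to the order $n/\log n$, and for all $p=o(n)$ under (R5). Clustering, competing risks and estimation of the censoring distribution do not lower the order of the first threshold, since the lower bound involves none of them.

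Some limitations remain. We assume bounded cluster sizes and, like CEL, censoring that does not depend on covariates. The estimator uses the bound $K$ and matches CEL's asymptotic variance without reducing it. The constants are not optimized, and we have not studied finite-sample performance. We also do not show that $p=o(n)$ is necessary under (R5).

## Appendix

Let $E_1$ denote expectation given $I_1$, over clusters independent of that fold. Let $\nu$ be Lebesgue measure plus the total variation measure of $\Lambda_0$, so that $0\le d\Lambda_j\le K\,d\nu$. The conditions give $\beta^\top A\beta\le K^3$, $\|s^{(1)}\|\le K$ and $G(1)\ge K^{-2}$. Hence $\|\beta\|$, $\|\bar x\|$, $\|A\|$ and $\Lambda^c(1)$ are at most $C$.

### A1 The censoring weights

If $\bar W$ is the average of $r$ independent copies of a monotone process $W$ with $|W|\le b$, then

$$
P\{\sup_t|\bar W(t)-EW(t)|>bx\}\le Ce^{-crx^2}. \tag{3}
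$$

To see this, write $W(t)=-b+\int_{-b}^b1\{W(t)>z\}\,dz$. For each $z$ the events are nested in $t$, so the Dvoretzky–Kiefer–Wolfowitz inequality applies. Then integrate the sub-Gaussian norms over $z$.

Put $D=\hat\Lambda^c-\Lambda^c$ and $\delta=\sup|D|+\sup|\hat w-w|$.

**Lemma 1.** *(i) $\delta\le C$, $|\hat R_j-R_j|\le C\delta R_j$, and $P(\delta>x)\le Ce^{-cnx^2}$.*

*(ii) For each function $F_j(t)\ge0$ of time and $X_j$ there is a random variable $\rho_F$, with $(E\rho_F^2)^{1/2}\le Cn^{-1}E\sum_j\int F_j\,d\nu$, such that for all $|f_j|\le F_j$,*

$$
\Big|E_1\sum_j\int f_j(\hat R_j-R_j)\,d\Lambda_j+\mathbb P_1\psi[f]\Big|\le\rho_F .
$$

*Proof.* The floors give $\delta\le C$. Also

$$
\hat R_j(t)=R_j(t)\exp[-1(Z_j<t)\{D(t)-D(Z_j)\}]. \tag{4}
$$

Let $\bar M^c=\mathbb P_1\sum_jM_j^c$. By (3), $\sup|\hat y-y|$ and $\sup|\bar M^c|$ have the tail stated in (i). Outside an event of probability $Ce^{-cn}$ we have $\hat y(1)\ge\kappa$, and then $D(t)=\int_{[0,t)}d\bar M^c/\hat y$. Integration by parts gives $\sup|D|\le C\sup|\bar M^c|$. Applying (3) to the nonincreasing process $\sum_jR_j$, and using (4), gives the tail bound for $\hat w-w$. This proves (i).

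Let $\rho(t)=D(t)-\int_{[0,t)}d\bar M^c/y$. On the same event,

$$
\rho(t)=-\int_{[0,t)}\frac{\hat y-y}{y^2}\,d\bar M^c+O(\sup|\hat y-y|^2).
$$

The integral is a V-statistic whose kernel is bounded and has mean zero in each argument. Hence $\sup_tE\rho(t)^2\le C/n^2$.

Expand (4) to first order and replace $D$ by $\int d\bar M^c/y$. By Fubini's theorem this gives the inequality in (ii) with

$$
\rho_F=CE_1\sum_j\int F_j(t)\{\delta^2+|\rho(t)|+|\rho(Z_j)|\}\,d\nu(t).
$$

Minkowski's inequality bounds its second moment. ∎

### A2 The pairwise kernels

Let $\hat g=\hat h-\hat H\beta$, $\bar H=E_1\hat H$ and $\bar g=E_1\hat g$. Let $H$ and $g$ be the kernels formed with the true $w$ and $R_j$. With $d\hat M_j=dN_j-\hat R_j\,d\Lambda_j$,

$$
\hat g=\frac12\sum_{j,l}\int\hat w\,(X_j-X_l^*)(\hat R_l^*\,d\hat M_j-\hat R_j\,d\hat M_l^*). \tag{5}
$$

Direct expansion gives $EH=A$. By (2) and (5), $Eg=0$, and twice the conditional mean of $g$ given the first cluster is $\eta[X-\bar x]$.

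**Lemma 2.** *For every unit vector $v$:*

*(i) $0\preceq\hat H\preceq I/\gamma$, $\|\bar H-A\|\le C\delta$ and $E_1\|\hat Hv\|^2\le Cp$.*

*(ii) $E_1(v^\top\hat g)^2+E(v^\top g)^2\le C$, $E_1\{v^\top(\hat g-g)\}^2\le C\delta^2$ and $\|\bar g\|\le C\delta$.*

*(iii) $E\{v^\top(\bar g-\mathbb P_1\psi[X-\bar x])\}^2\le C/n^2$.*

*Proof.* The first bound in (i) follows from $\hat w\le2K$, $m\le K$ and $\|X_j-X_l^*\|^2\le4Kp$. The second follows from (R2) and

$$
|v^\top(\hat H-H)v|\le C\delta\sum_{j,l}\int\{v^\top(X_j-X_l^*)\}^2dt .
$$

The third follows from $\hat H^2\preceq\hat H/\gamma$.

For (ii), put

$$
W=\sum_{j,l}\int(|v^\top X_j|+|v^\top X_l^*|)(dN_j+dN_l^*+dt).
$$

By (R1), $|v^\top\hat g|+|v^\top g|\le CW$ and $|v^\top(\hat g-g)|\le C\delta W$. By (2) and (R2),

$$
E\sum_j\int(v^\top X_j)^2dN_j=E\sum_j\int(v^\top X_j)^2R_j\,d\Lambda_j\le C.
$$

Terms that pair the covariates of one cluster with the counting process of the other are bounded by independence and (R2). The Cauchy–Schwarz inequality therefore gives $EW^2\le C$. Since $Eg=0$, (ii) follows.

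For (iii), symmetry, (2) and (5) give

$$
\bar g=-E_1\sum_{j,l}\int\hat w\hat R_l^*(X_j-X_l^*)(\hat R_j-R_j)\,d\Lambda_j .
$$

Replacing $\hat w\hat R_l^*$ by $wR_l^*$ changes $v^\top\bar g$ by at most $C\delta^2$. After this replacement, averaging over the starred cluster turns $\sum_lwR_l^*(X_j-X_l^*)$ into $X_j-\bar x$. Apply Lemma 1(ii) with $f_j=v^\top(X_j-\bar x)$. ∎

### A3 The pilots and the inverse matrix

We use two published inequalities. Let $H_1,\dots,H_r$ be i.i.d. positive semidefinite $d\times d$ matrices with average $\bar H_r$.

- **Tropp (2012).** If $H_1\preceq bI$ and $EH_1\succeq\kappa I$, then $P(\bar H_r\not\succeq\kappa I/2)\le d\,e^{-r\kappa/(8b)}$.
- **Oliveira (2016).** If $E(v^\top H_1v)^2\le h^2(v^\top EH_1\,v)^2$ for all $v$, then with probability at least $1-2e^{-x}$ we have $\bar H_r\succeq\{1-C_0h\sqrt{(d+2x)/r}\}EH_1$. Here $C_0$ is an absolute constant.

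Let $\mathcal E=\{\bar H\succeq\kappa I\}$, an event determined by $I_1$. By (R4) and Lemmas 1 and 2, $P(\mathcal E^c)\le Ce^{-cn}$.

**Lemma 3.** *In either case of Theorem 1, on $\mathcal E$ and for every unit vector $v$,*

$$
E_1\{v^\top(\check\beta-\beta)\}^2\le C(n^{-1}+\delta^2), \tag{6}
$$

$$
E_1\|(\hat B-A^{-1})v\|^2\le C(p/n+\delta^2). \tag{7}
$$

*Proof of (6) for pilot (a).* Condition on $I_1$. Let $\beta^\dagger=\beta+\bar H^{-1}\bar g$, so that $\|\beta^\dagger-\beta\|\le C\delta$. The vectors $\xi_k=\hat g_k-\hat H_k(\beta^\dagger-\beta)$ are i.i.d. with mean zero. By Lemma 2, their covariance is at most $\omega I$, where $\omega=C(1+p\delta^2)$. The recursion reads

$$
b_k-\beta^\dagger=(I-\gamma\hat H_k)(b_{k-1}-\beta^\dagger)+\gamma\xi_k .
$$

Write $b_k-\beta^\dagger=d_k+z_k$. Here $d_k$ follows the recursion without $\xi_k$ from $d_0=-\beta^\dagger$, and $z_k$ follows the full recursion from $z_0=0$.

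Since $0\preceq\gamma\hat H_k\preceq I$,

$$
E_1(I-\gamma\hat H_k)^2\preceq I-\gamma\bar H\preceq(1-\gamma\kappa)I. \tag{8}
$$

For $k>N$ this gives $E_1\|d_k\|^2\le Ce^{-N\gamma\kappa}\le C/n$, provided $c_0$ is small.

The vector $z_{k-1}$ has mean zero and is independent of $(\hat H_k,\xi_k)$. Hence $V_k=E_1z_k^{\otimes2}$ satisfies

$$
V_k=E_1\{(I-\gamma\hat H_k)V_{k-1}(I-\gamma\hat H_k)\}+\gamma^2E_1\xi_k^{\otimes2}.
$$

By (8) and induction, $V_k\preceq(\gamma\omega/\kappa)I$. Moreover $E_1z_{k+r}z_k^\top=(I-\gamma\bar H)^rV_k$. Therefore

$$
E_1\Big(N^{-1}\sum_{k=N+1}^{2N}v^\top z_k\Big)^2\le\frac2N\cdot\frac{\gamma\omega}\kappa\sum_{r\ge0}(1-\gamma\kappa)^r=\frac{2\omega}{N\kappa^2}.
$$

Since $p\le n$, (6) follows.

*Proof of (6) for pilot (b).* Given $I_1$, the first members of the clusters in $I_3$ are independent. Each $Y^\circ$ is the indicator of an interval $[0,Z^\circ]$, and $Z^\circ=Z_1$ when $\zeta_1=1$. Use the filtration generated by these members' entire covariate paths and by the histories of $(Y^\circ,N_1)$.

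In this filtration $N_1$ has the continuous compensator with increment

$$
Y^\circ(t)\frac{P(Z^\circ\in dt,\zeta_1=1\mid X_1,I_1)}{P(Z^\circ\ge t\mid X_1,I_1)}=Y^\circ(t)\,\varrho(t)\,d\Lambda_1(t),\qquad \varrho=\frac{E(R_1\mid X_1)}{E_1(\hat R_1\mid X_1)} .
$$

By (4), $|\varrho-1|\le C\delta$. The martingales $M^\circ=N_1-\int Y^\circ\varrho\,d\Lambda_1$ of different clusters are orthogonal.

Put $\alpha=J\hat\Sigma^{-1}(0,v^\top)^\top$. This process is predictable, and $\mathbb P_3Y^\circ(\alpha^\top\tilde X)^2\le1/\kappa$. Since $d\Lambda_1=\tilde X^\top(d\Lambda_0,\beta^\top dt)^\top$,

$$
v^\top(\check\beta-\beta)=\mathbb P_3\int\alpha^\top\tilde X\,dM^\circ+\mathbb P_3\int\alpha^\top\tilde X\,Y^\circ(\varrho-1)\,d\Lambda_1-v^\top\beta\int(1-J)\,dt .
$$

The first term has second moment at most $C/n$, by its predictable variation. The second is at most $C\delta$ in absolute value, by the Cauchy–Schwarz inequality. For the third, note that $\hat\Sigma(t)\succeq\mathbb P_31(Z_1=1)\tilde X(t)^{\otimes2}$. By (R5) and Oliveira's inequality, $P\{J(t)=0\mid I_1\}\le2e^{-cn}$ for each $t$ when $c_0$ is small. This proves (6).

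*Proof of (7).* In case (a), Tropp's inequality gives $P(\hat B=0\mid I_1)\le pe^{-N\kappa\gamma/4}\le p/n$. In case (b), (R5) gives $E_1(v^\top\hat Hv)^2\le C$, so Oliveira's inequality gives $P(\hat B=0\mid I_1)\le2e^{-cn}$.

When $\hat B\ne0$, we have $(\hat B-A^{-1})v=\hat B(A-\hat A)A^{-1}v$ and $\|\hat B\|\le2/\kappa$. Lemma 2(i) bounds $E_1\|(\hat A-A)A^{-1}v\|^2$ by $C(p/n+\delta^2)$. ∎

### A4 Proof of Theorem 1

Consider one rotation. We always have $\|\check\beta\|\le Cn$, so all estimators and linear terms are bounded by a fixed power of $n$. Events of probability $Ce^{-cn}$ may thus be ignored, and we work on $\mathcal E$.

Call a term *negligible* if its second moment is at most $Cp/n^2$. For a process, this refers to its supremum over $t$. By Lemma 1,

$$
E\{(p/n+\delta^2)(n^{-1}+\delta^2)\}\le Cp/n^2. \tag{9}
$$

We use two standard facts about a symmetric kernel $k$. First, $E\|\mathbb Uk-Ek\|^2\le Cn^{-1}E\|k\|^2$. Second, the remainder after the Hoeffding projection has second moment at most $Cn^{-2}E\|k\|^2$.

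*Regression coefficients.* Let $\|a\|\le1$, $v=A^{-1}a$ and $\hat v=\hat Ba$. Then

$$
a^\top(\hat\beta-\beta)=\hat v^\top\mathbb U\hat g+z^\top(\check\beta-\beta),\qquad z=A(v-\hat v)+(A-\mathbb U\hat H)\hat v. \tag{10}
$$

Given $I_1$, the vector $\hat v$ is bounded and independent of $I_4$. Lemma 2(i) and (7) give $E_1\|z\|^2\le C(p/n+\delta^2)$. Given $I_1$, the vector $z$ is independent of $\check\beta$. The last term in (10) is therefore negligible by (6) and (9).

By Lemma 2(ii), $E_1(x^\top\mathbb U\hat g)^2\le C\|x\|^2(n^{-1}+\delta^2)$ for every fixed $x$. Thus $(\hat v-v)^\top\mathbb U\hat g$ is negligible by (7) and (9). Finally,

$$
v^\top\mathbb U\hat g=v^\top\mathbb Ug+v^\top\bar g+v^\top\mathbb U(\hat g-g-\bar g).
$$

The last term has conditional second moment at most $C\delta^2/n$. Up to negligible terms, the first is $v^\top\mathbb P_4\eta[X-\bar x]$ by the Hoeffding projection, and the second is $v^\top\mathbb P_1\psi[X-\bar x]$ by Lemma 2(iii). Averaging over rotations turns each fold average into $\mathbb P_n$. This proves the bound for $\tilde\beta$.

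The same decomposition can be used conditionally on $I_1$ and $I_2$. Since $\|\hat B\|\le2/\kappa$ and $p\le n$, it gives, for every vector $x$ determined by those folds,

$$
E[\{x^\top(\hat\beta-\beta)\}^2\mid I_1,I_2]\le C\|x\|^2(n^{-1}+\delta^2). \tag{11}
$$

*Baseline function.* Outside an event of probability $Ce^{-cn}$, we have $\hat S^{(0)}\ge\kappa$ throughout $[0,1]$. Put $w_2=1/(\hat S^{(0)}\vee\kappa)$ and $\hat x=w_2\hat S^{(1)}$. As in Lemma 1, $E\sup|w_2-w|^4\le C/n^2$. By (2),

$$
\hat\Lambda(t)-\Lambda_0(t)=\int_0^tw_2\,d(L_1+L_2+L_3)-\int_0^t\hat x^\top(\hat\beta-\beta)\,du,
$$

where

$$
dL_1=(\mathbb P_4-E)\sum_jdN_j,\quad dL_2=-(\mathbb P_2-E_1)\sum_j\hat R_j\,d\Lambda_j,\quad dL_3=-E_1\sum_j(\hat R_j-R_j)\,d\Lambda_j .
$$

We first replace $w_2$ by $w$. For $L_1$, condition on $I_1$ and $I_2$, split $w_2-w$ into its positive and negative parts, and apply (3). The error is negligible. The measures $dL_2$ and $dL_3$ have $\nu$-densities whose fourth moments are at most $C/n^2$ at each time. For them the error is negligible by the Cauchy–Schwarz and Minkowski inequalities.

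Replacing $\hat R_j$ by $R_j$ in $L_2$ changes its density by a term with conditional second moment at most $C\delta^2/n$. This change is also negligible. By Lemma 1(ii) with $F=w$, the process $\int_0^tw\,dL_3$ equals $\mathbb P_1\psi[w1_{[0,t]}]$ up to a negligible process. After averaging over rotations, the three integrals therefore contribute $\mathbb P_n(\eta+\psi)[w1_{[0,t]}]$.

For the remaining integral, (R2) gives $\|E_1\hat S^{(1)}-s^{(1)}\|\le C\delta$ and $E_1\|\hat S^{(1)}-E_1\hat S^{(1)}\|^2\le Cp/n$ at each time. Hence $E_1\|\hat x(u)-\bar x(u)\|^2\le C(p/n+\delta^2)$. By (11) and (9), $\int|(\hat x-\bar x)^\top(\hat\beta-\beta)|\,du$ is negligible.

Averaging over rotations leaves $\int_0^t\bar x^\top(\tilde\beta-\beta)\,du$. Apply the bound for $\tilde\beta$ with $a$ proportional to $\bar x(u)$, followed by Minkowski's inequality. This replaces $\tilde\beta-\beta$ by $\mathbb P_n\varphi$ with a negligible error, and completes the proof. ∎

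### A5 Proof of Corollary 1

We have $\|q_{X-\bar x}\|\le C$. Together with Lemma 2(ii) and (R2), this gives $E(a^\top\varphi)^2\le C$ and $|a^\top\varphi|\le C\sqrt p$.

(i) The Berry–Esseen error for the linear term is at most $C'\sqrt{p/n}$. By Theorem 1, the remainder multiplied by $\sqrt n$ exceeds $x$ in absolute value with probability at most $Cp/(nx^2)$. Take $x=(p/n)^{1/3}$.

(ii) Applying Theorem 1 to each half gives

$$
\tfrac12\sqrt n\,a^\top(\tilde\beta_{S_q}-\tilde\beta_{S_q^c})=\ell_q+r_q,\qquad Er_q^2\le Cp/n .
$$

Here $\ell_q=n^{-1/2}\sum_i\pm a^\top\varphi_i$, with signs given by the split. Thus $E|(\ell_q+r_q)^2-\ell_q^2|\le C\sqrt{p/n}$.

Given the data, the $\ell_q$ are i.i.d., and their second moment is the sample variance $s^2$ of the $a^\top\varphi_i$. Their fourth moment is at most $Cs^4$: generate the split from a random pairing with independent signs, and apply Khintchine's inequality. Hence $E|Q^{-1}\sum_q\ell_q^2-s^2|\le CQ^{-1/2}$. Finally, $\operatorname{var}(s^2)\le CE(a^\top\varphi)^4/n\le Cp/n$.

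(iii) The summands are bounded by $C\sqrt p=o(\sqrt n)$, so Lindeberg's theorem gives finite-dimensional convergence. For tightness, write

$$
\chi(t)=\sum_j\int_0^tw\,dN_j+\int_0^tf\,d\nu,\qquad \sup_uEf(u)^2\le C .
$$

This representation follows from the definitions and Fubini's theorem. The first term is bounded and monotone, with mean increments at most $C\,d\nu$. Its $L_2$ bracketing numbers are $O(\varepsilon^{-2})$ uniformly in $n$, so its empirical process is asymptotically equicontinuous (van der Vaart and Wellner, 1996, Theorem 2.11.9).

The empirical process of the second term has increments over $[s,t]$ bounded by

$$
\nu([s,t])^{1/2}\Big[\int n\{(\mathbb P_n-E)f\}^2d\nu\Big]^{1/2}.
$$

The second factor is $O_P(1)$, and $\nu$ is a fixed continuous measure. Theorem 1 transfers the limit to the estimators. ∎

### A6 Proof of Proposition 1

In any one-way layout, $P(X=0)\ge1/2$, $I/4\preceq EX^{\otimes2}\preceq I$ and $P(T\ge1\mid X)\ge e^{-2}$. The Cauchy–Schwarz inequality gives

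$$
\operatorname{var}(W)\ge P(W=0)EW^2 \tag{12}
$$

for any square-integrable $W$. Hence $v^\top Av\ge e^{-2}\operatorname{var}(v^\top X)\ge\|v\|^2/(8e^2)$. Since $8e^2<60$, the law lies in $\mathcal P(p,K)$.

Now take $\pi_k=1$ and $\theta_k=0$. For group $k=0,\dots,p$, let $n_k$ be its size, $Y_k(t)$ its number at risk, $\mathsf T_k=\int Y_k\,dt$ its exposure, and $\mathsf M_k$ its summed counting process martingale. Let $Y$ and $\mathsf M$ be the totals over groups.

By Chernoff's bound, with probability tending to one, $n_k=\{1+o(1)\}n/(3p)$ uniformly in $k\ge1$, and $\mathsf T_k\ge Y_k(1)\ge n_k/3$ for all $k$. Put $\Gamma=\hat\Lambda_{\rm LS}-\Lambda_0$. The estimating equations say that

$$
\mathsf M_k(1)-\int Y_k\,d\Gamma=\begin{cases}\sqrt p\,\hat\beta_{{\rm LS},k}\,\mathsf T_k,&k\ge1,\\0,&k=0.\end{cases}
$$

Consequently

$$
a_*^\top\hat\beta_{\rm LS}=\frac1p\sum_{k\ge1}\frac{\mathsf M_k(1)}{\mathsf T_k}-\frac{\mathsf M_0(1)}{\mathsf T_0}-\int\phi\,d\Gamma,\qquad \phi=\frac1p\sum_{k\ge1}\frac{Y_k}{\mathsf T_k}-\frac{Y_0}{\mathsf T_0}. \tag{13}
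$$

Condition on the group sizes and replace $\mathsf T_k$ by $\mathsf T_k\vee(n_k/3)$, which changes nothing with probability tending to one. Expand $n_k/\mathsf T_k$ about $1/\mu$, where $\mu=E(T\wedge1)>1/3$. The conditional means of $\mathsf M_k(1)/\mathsf T_k$ and $Y_k(t)/\mathsf T_k$ are then

$$
c_1/n_k+O(n_k^{-3/2})\quad\text{and}\quad e^{-t}/\mu+O(n_k^{-1}),
$$

and both variances are $O(1/n_k)$. Here

$$
c_1=-\mu^{-2}\operatorname{cov}\{1(T\le1)-T\wedge1,\ T\wedge1\}>0,
$$

because the two variables are oppositely monotone in $T$. The groups are conditionally independent and $n^{-1/2}=o(p/n)$. So the first two terms of (13) total $\{3c_1+o_P(1)\}p/n$, and $\int\phi^2dt=O_P(p^2/n^2)$.

It remains to bound $\int\phi\,d\Gamma$. We have $d\Gamma=d\mathsf M/Y-\hat X^\top\hat\beta_{\rm LS}\,dt$, where $\hat X$ is the mean covariate among those at risk. The function $\phi$ and its total variation are $O_P(1)$, while $\sup_t|\int_0^td\mathsf M/Y|=O_P(n^{-1/2})$. Integration by parts gives $\int\phi\,d\mathsf M/Y=O_P(n^{-1/2})$.

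Applying (12) to the empirical law of the survivors at time 1 shows that the least squares matrix is at least $cI$ with probability tending to one. The score $\mathbb P_n\int(X-\hat X)\,dM$ is a martingale integral with mean squared norm at most $p/n$. Thus $\|\hat\beta_{\rm LS}\|=o_P(1)$. Also $\sup_t\|\hat X(t)\|=O_P(1)$. Hence $\int\phi\,d\Gamma=o_P(p/n)$, and the result holds with $c_*=3c_1$. ∎

### A7 Proof of Theorem 2

Let $L=\lceil\varepsilon\log n/\log8\rceil$ and $x_l=1+l/L$ for $l=0,\dots,L$. Let $\varsigma$ be the signed measure with masses proportional to $(-1)^l\binom Ll/x_l$ at these points, scaled so that $|\varsigma|$ is a probability measure. An $L$th difference annihilates polynomials of degree below $L$, so

$$
\int x^r\,d\varsigma=0,\qquad r=1,\dots,L. \tag{14}
$$

Furthermore,

$$
\sum_l(-1)^l\binom Ll\frac1{x_l}=L\int_0^1z^{L-1}(1-z)^L\,dz=\binom{2L}L^{-1}.
$$

The normalizing constant is at most $2^L$. Hence $\Delta:=\int d\varsigma\ge8^{-L}\ge n^{-\varepsilon}/8$.

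Define two priors on one-way layouts. Under both, the $\pi_k$ are i.i.d. with law $|\varsigma|$. Under the first, $\theta_k=1$ exactly when $\varsigma(\{\pi_k\})>0$. Under the second, $\theta_k=1$ exactly when $\varsigma(\{\pi_k\})<0$.

The contrast $a_*^\top\beta=p^{-1}\sum_k\theta_k$ has prior means $(1\pm\Delta)/2$ and variance at most $1/(4p)$. Since $\varepsilon<1/2$, we have $p\Delta^2\to\infty$. The contrast therefore lies within $\Delta/4$ of its prior mean with probability tending to one.

Consider the experiment with independent Poisson group sizes, of mean $2n$ for the reference group and $\lambda\pi_k$ for group $k$, where $\lambda=n/p$. The total size has mean at least $3n$, so it exceeds $n$ with probability tending to one. Given the total size, the observations in random order are i.i.d. from the one-way layout. It is thus enough to prove the bound in this experiment.

Under either prior the groups are independent, and the reference group has the same law under both. Let $Q_\theta$ be the law of one observed outcome with hazard $1+\theta$. For one nonreference group, the two mixture laws differ by

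$$
\sum_{r\ge1}c_r(Q_1^{\otimes r}-Q_0^{\otimes r}),\qquad c_r=\int e^{-\lambda x}\frac{(\lambda x)^r}{r!}\,d\varsigma(x).
$$

The term $r=0$ is absent because an empty group has the same law for both values of $\theta$. Expand the exponential and use (14) and $x\le2$. If $4e\lambda/L\le1/2$, the total variation distance is at most

$$
\sum_{r\ge1}|c_r|\le\sum_{s>L}\frac{(4\lambda)^s}{s!}\le8\lambda\Big(\frac{4e\lambda}L\Big)^L .
$$

Choose $K_\varepsilon$ so large that $p\ge K_\varepsilon n/\log n$ implies $4e\lambda/L\le8^{-2/\varepsilon}$. Summing over the $p$ groups bounds the distance between the two full mixtures by $8n\cdot8^{-2L/\varepsilon}\le8/n$.

Any test between the priors therefore has error probabilities summing to at least $1-o(1)$. The test based on the sign of $\hat\vartheta-1/2$ is correct whenever $|\hat\vartheta-a_*^\top\beta|<\Delta/4$ and the contrast is within $\Delta/4$ of its prior mean. So under one of the priors, the estimation error is at least $\Delta/4\ge n^{-\varepsilon}/32$ with probability at least $1/2-o(1)$. ∎
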